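# A short complexity proof for the modified layered-step interior-point algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Megiddo, Mizuno and Tsuchiya showed that the layered-step algorithm of Vavasis and Ye can be run without knowing the condition number $\bar\chi_A$, within the same complexity bound. We give a short self-contained proof, using an explicit rule for the step size. No crossover events are needed: the progress of a step is read off from one projection matrix applied to a fixed optimal solution. For an $m\times n$ matrix $A$ of rank $m<n$ and a given well-centered starting point, an exact optimal solution is found in $O(m(n-m)\sqrt n\log(\bar\chi_A+n))$ iterations. This saves a factor of $n$ over the original bound, which pays for computing every candidate direction from scratch. The bound also holds if only two of the candidates are computed. An iteration then takes one sorting and $O(m^2n)$ arithmetic operations on real numbers.

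*Keywords:* Linear programming; Layered-step interior-point method; Path of centers; Condition number

## 1. Introduction

The classical complexity bounds for interior-point methods, beginning with that of Karmarkar [1], involve the size of all the data $(A,b,c)$. Vavasis and Ye [2] removed the dependence on $b$ and $c$ by means of the layered least squares (LLS) step. Their algorithm, which we call the VY algorithm, takes $O(n^{3.5}\log(\bar\chi_A+n))$ iterations of $O(m^2n)$ operations each. It uses the condition number $\bar\chi_A$ to divide the variables into layers. Megiddo, Mizuno and Tsuchiya [3] proposed to try every possible division and take the best step. Their main result [3, Theorem 2] is that this algorithm, which does not use $\bar\chi_A$, retains the complexity bound of the VY algorithm. The proof rests on the crossover analysis of [2] and on a scheme for updating Cholesky factors.

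Monteiro and Tsuchiya [4] later gave a variant that needs a single division, again analyzed by crossover events. Dadush, Huiberts, Natura and Végh [5] refined these events into a potential function. They obtained $O(n^{2.5}\log n\log(\bar\chi_A+n))$ iterations for the VY algorithm, and a scaling-invariant algorithm as well. Another route goes through the straight line complexity of the path of centers [6,7,8]; see [9] for a recent account. It is much more general, and it requires the analysis of a subspace LLS step or a trust region step, followed by a bound on the straight line complexity.

In this paper, we prove the result of [3] directly. Fix a basic optimal pair $(x^*,s^*)$. The full LLS step leads to the point $(Qx^*,(I-Q^{\mathrm T})s^*)$, where $Q$ is a block triangular matrix of norm at most $\bar\chi_A$. Multiplying these two vectors shows that the path parameter $\mu$ can be held up only near the numbers $x_j^*s_l^*$. At most $m(n-m)$ of them are nonzero, and each one costs $O(\sqrt n\log(\bar\chi_A+n))$ iterations. The proof uses no crossover events, circuits, lifting maps or factorization updates, and no property of the exact path of centers.

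Our statement differs from that of [3] in two respects. First, [3] refers to [2] for the step size, whereas we give an explicit rule and also allow any longer step that stays in the neighborhood. Second, [3, Theorem 5] asserts that all the candidate directions can be computed in $O(m^2n)$ operations. This is not true in general (see Section 5), and we do not use it. We obtain the total operation count of [3] with all the candidates, and the cost $O(m^2n)$ per iteration, apart from sorting, with two of them.

Several ingredients are known. The LLS step was identified as a limit of weighted least squares steps by Vavasis and Ye (see [10]), and a block triangular form is used to compute it in [3]. Bounding a step by comparison with an optimal solution is familiar from the theory of quadratic convergence [11]. Monteiro and Tsuchiya [12] showed that quadratic convergence also takes place on the straight parts of the path. The description of the path through the entries of $x^*$ and $s^*$ is close in spirit to the circuit arguments of [7,13]. Our contribution is Lemma 4, which puts these ideas into one inequality, and the count that follows from it.

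## 2. Layered least squares step

Let $A$ be an $m\times n$ matrix of rank $m$, where $1\le m<n$. We consider the pair of problems

$$\min\{c^{\mathrm T}x:\ Ax=b,\ x\ge0\},\qquad \max\{b^{\mathrm T}y:\ A^{\mathrm T}y+s=c,\ s\ge0\}.$$

We omit $y$, which is determined by $s$. We write $X=\operatorname{diag}(x)$, and similarly for other vectors. The vector of ones is $e$, and norms are Euclidean. Let

$$N(\beta,\mu)=\{(x,s)\ge0:\ Ax=b,\ s\in c+\operatorname{Im}A^{\mathrm T},\ \|Xs-\mu e\|\le\beta\mu\}.$$

Thus $N(\beta,0)$ is the set of optimal pairs. We fix $0<\beta_1<\beta_2<1$ and put $\gamma=(\beta_2-\beta_1)/2$. The constants in $O(\cdot)$ depend only on $\beta_1$ and $\beta_2$. Operations are exact real arithmetic operations, comparisons and square roots. The number

$$\bar\chi_A=\sup\{\|A^{\mathrm T}(ADA^{\mathrm T})^{-1}AD\|:\ D\text{ is a positive diagonal matrix}\}$$

is finite [14,15] and at least 1. We put $\chi=\bar\chi_A+1$.

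Let $(x,s)\in N(\beta_1,\mu)$ with $\mu>0$. Put $\delta_i=\sqrt{\mu s_i/x_i}$ and $\Delta=\operatorname{diag}(\delta)$. Since $x_is_j=\sqrt{x_is_i\,x_js_j}\;\delta_j/\delta_i$, we have

$$(1-\beta_1)\,\mu\,\delta_j/\delta_i\ \le\ x_is_j\ \le\ 2\mu\,\delta_j/\delta_i\qquad\text{for all } i,j. \tag{1}$$

Given a threshold $g\in[1,\infty]$, sort the $\delta_i$ in nondecreasing order and cut the list wherever the ratio of two neighbors exceeds $g$. The pieces $J_1,\dots,J_p$ are the *layers*. We write $\lambda(i)=k$ if $i\in J_k$, and $\Delta_k$ for the part of $\Delta$ that belongs to $J_k$. At most $n$ partitions arise as $g$ varies, and $g=\infty$ gives a single layer. By construction,

$$\lambda(i)<\lambda(j)\ \Rightarrow\ \delta_i<\delta_j/g,\qquad\qquad \lambda(i)\le\lambda(j)\ \Rightarrow\ \delta_i\le g^n\delta_j. \tag{2}$$

The *LLS point* $(\hat x,\hat s)$ is defined by two lexicographic minimizations without sign constraints:

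- $\hat x$ minimizes $(\|\Delta_p\hat x_{J_p}\|,\dots,\|\Delta_1\hat x_{J_1}\|)$ subject to $A\hat x=b$;
- $\hat s$ minimizes $(\|\Delta_1^{-1}\hat s_{J_1}\|,\dots,\|\Delta_p^{-1}\hat s_{J_p}\|)$ subject to $\hat s\in c+\operatorname{Im}A^{\mathrm T}$.

The LLS direction of [2,3] is $(\hat x-x,\hat s-s)$.

**Lemma 1.** *Once the $\delta_i$ are sorted, the LLS point can be computed in $O(m^2n)$ operations. Moreover, there are matrices $Q=Q^2$ and $R=I-Q^{\mathrm T}$ with the following properties.*

(a) *$\hat x=Qx'$ whenever $Ax'=b$, and $\hat s=Rs'$ whenever $s'\in c+\operatorname{Im}A^{\mathrm T}$.*

(b) *$Q_{ij}=0$ if $\lambda(i)>\lambda(j)$, and $\delta_i^2Q_{ij}=\delta_j^2Q_{ji}$ if $\lambda(i)=\lambda(j)$.*

(c) *$|Q_{ij}|\le\chi\min\{1,\delta_j^2/\delta_i^2\}$ and $|R_{il}|\le\chi\min\{1,\delta_i^2/\delta_l^2\}$.*

**Proof.** Arrange the columns in the sorted order and bring the system $Ax=b$ to row echelon form. This changes neither the LLS point nor $\bar\chi_A$. Group the rows according to the layer of their first nonzero entry. Then $A=(A_{kl})$ is block upper triangular, and each diagonal block $A_{kk}$ has independent rows (possibly none). Let $\bar A$ be the block diagonal part of $A$, and put

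$$H=A\Delta^{-2}\bar A^{\mathrm T},\qquad Q=\Delta^{-2}\bar A^{\mathrm T}H^{-1}A.$$

The matrix $H$ is block upper triangular with positive definite diagonal blocks $H_k=A_{kk}\Delta_k^{-2}A_{kk}^{\mathrm T}$, so it is invertible. Clearly $Q^2=Q$. The matrix $Q$ is block upper triangular with diagonal blocks $\Delta_k^{-2}A_{kk}^{\mathrm T}H_k^{-1}A_{kk}$, which gives (b).

For (a), put $u=Qx'$. Then $Au=b$ and $\Delta_k^2u_{J_k}\in\operatorname{Im}A_{kk}^{\mathrm T}$ for all $k$. Let $0\ne h\in\ker A$, and let $J_k$ be the last layer on which $h$ is nonzero. Then $A_{kk}h_{J_k}=0$, so $\Delta_kh_{J_k}$ is orthogonal to $\Delta_ku_{J_k}$. Adding $h$ to $u$ therefore increases the norm on $J_k$ and leaves the later layers unchanged. Hence $u=\hat x$.

Similarly, $v=Rs'$ lies in $c+\operatorname{Im}A^{\mathrm T}$ and satisfies $\bar A\Delta^{-2}v=0$. Let $h=A^{\mathrm T}y\neq0$, and let $y_k$ be the first nonzero block of $y$. Then $h$ vanishes before $J_k$, and $\Delta_k^{-1}h_{J_k}=\Delta_k^{-1}A_{kk}^{\mathrm T}y_k$ is nonzero and orthogonal to $\Delta_k^{-1}v_{J_k}$. Hence $v=\hat s$. The elimination, the inversion of $H$ and the evaluation of $Qx$ and $Rs$ in factored form take $O(m^2n)$ operations.

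For (c), let $D_t=\operatorname{diag}(\delta_i^{-2}t^{-\lambda(i)})$, and let $E_t$ be the $m\times m$ diagonal matrix with entries $t^k$ on the $k$th group of rows. As $t\to\infty$, we have $D_tA^{\mathrm T}E_t\to\Delta^{-2}\bar A^{\mathrm T}$, and so

$$D_tA^{\mathrm T}(AD_tA^{\mathrm T})^{-1}A=D_tA^{\mathrm T}E_t\,(AD_tA^{\mathrm T}E_t)^{-1}A\ \to\ Q.$$

Thus $\|Q\|\le\bar\chi_A$, and all entries of $Q$ and $R$ are at most $\chi$ in absolute value. If $\delta_j<\delta_i$, then by (b) the entry $Q_{ij}$ equals $0$ or $(\delta_j^2/\delta_i^2)Q_{ji}$. This proves the bound for $Q$. The bound for $R$ follows from $R_{il}=-Q_{li}$ for $l\ne i$. □

## 3. Algorithm

### 3.1. The predictor and the corrector

We use the elementary inequality

$$\|Uv\|\le\|u\|\,\|v\|\le\tfrac12\|u+v\|^2\qquad\text{if } u^{\mathrm T}v=0. \tag{3}$$

With an LLS point we associate the two vectors

$$r=S\hat x+X\hat s-Xs,\qquad q=\hat X\hat s.$$

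The point $(x_\alpha,s_\alpha)=(1-\alpha)(x,s)+\alpha(\hat x,\hat s)$ satisfies

$$X_\alpha s_\alpha=(1-\alpha)Xs+\alpha(1-\alpha)r+\alpha^2q.$$

We call the LLS point *acceptable* if $\|r\|\le\gamma\mu$. In this case the step size $\bar\alpha$ is the root in $(0,1]$ of

$$\alpha^2\|q\|=\gamma(1-\alpha)\mu. \tag{4}$$

For $0\le\alpha\le\bar\alpha$, we then have

$$\|X_\alpha s_\alpha-(1-\alpha)\mu e\|\le(\beta_1+2\gamma)(1-\alpha)\mu=\beta_2(1-\alpha)\mu.$$

In particular, no coordinate vanishes while $\alpha<1$. So the step ends at a point of $N(\beta_2,\mu')$, where

$$\mu'=(1-\bar\alpha)\mu\le\|q\|/\gamma. \tag{5}$$

The corrector is the usual one (cf. [16]). Let $(x,s)\in N(\beta_2,\mu)$ with $\mu>0$ and $\|Xs-\mu e\|=\beta\mu$. Solve

$$Su+Xv=\mu e-Xs,\qquad u\in\ker A,\quad v\in\operatorname{Im}A^{\mathrm T}.$$

Applying (3) to $(X^{-1}S)^{1/2}u$ and $(XS^{-1})^{1/2}v$ gives $\|Uv\|\le\beta^2\mu/(2(1-\beta_2))$. After a step of length $t\le1-\beta_2$ along $(u,v)$, the error $\|Xs-\mu e\|$ is thus at most

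$$(1-t)\beta\mu+t^2\|Uv\|\le(1-t/2)\beta\mu,$$

and the point stays positive by continuity. Hence $O(1)$ steps of length $1-\beta_2$, each taking $O(m^2n)$ operations, lead to $N(\beta_1,\mu)$.

### 3.2. The modified algorithm

**Algorithm.** Let $(x^0,s^0)\in N(\beta_1,\mu^0)$ with $\mu^0>0$, and let $k=0$.

*Step 1:* Take a set $G_k\subseteq[1,\infty]$ of thresholds that contains $2^k$ and $\infty$. For each distinct partition given by these thresholds at $(x^k,s^k)$, compute the LLS point. We call these points the *candidates*. Among the acceptable candidates choose one with the least $\mu'$, take its step, and put $\mu^{k+1}=\mu'$. If $\mu^{k+1}=0$, stop.

*Step 2:* Apply the corrector to obtain $(x^{k+1},s^{k+1})\in N(\beta_1,\mu^{k+1})$.

*Step 3:* Replace $k$ by $k+1$ and return to Step 1.

The *full version*, with $G_k=[1,\infty]$, is the algorithm of [3] with the step size (4). The *short version* has $G_k=\{2^k,\infty\}$. Neither uses any information on $\bar\chi_A$. Lemma 3 below shows that an acceptable candidate always exists.

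**Theorem 1.** *Let $A$ have rank $m$, where $1\le m<n$, and let a point of $N(\beta_1,\mu^0)$ with $\mu^0>0$ be given. For any choice of the sets $G_k$, the algorithm stops at an optimal pair after*

$$O\big(m(n-m)\sqrt n\,\log(\bar\chi_A+n)\big)$$

*iterations. Furthermore:*

(i) *The full version takes $O(m^2n^{4.5}\log(\bar\chi_A+n))$ operations in total. Thus it meets both the iteration bound and the total operation bound of the VY algorithm.*

(ii) *An iteration of the short version takes $O(m^2n)$ operations, besides the sorting of the $\delta_i$, which the VY algorithm also performs.*

The proof uses only upper bounds on $\mu^{k+1}$. The iteration bound therefore remains valid for any longer step that ends in $N(\beta_2,\mu^{k+1})$, such as the one found by an exact line search.

## 4. Bounding the number of iterations

### 4.1. Estimates for one step

Let $(x,s)\in N(\beta_1,\mu)$ with $\mu>0$, and put

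$$K=\frac{n^{4.5}\chi^2}{\gamma(1-\beta_1)}.$$

**Lemma 2.** *The LLS point of every threshold $g\ge K$ is acceptable. If $g=\infty$, then $r=0$.*

**Proof.** By Lemma 1(a) with $(x',s')=(x,s)$,

$$r_i=\sum_j\,(x_js_iQ_{ij}-x_is_jQ_{ji}).$$

If $\lambda(j)=\lambda(i)$, the $j$th summand equals $x_ix_j(\delta_i^2Q_{ij}-\delta_j^2Q_{ji})/\mu$, which is zero by Lemma 1(b). This settles the case $g=\infty$. If $\lambda(j)>\lambda(i)$, then $Q_{ji}=0$, and $x_js_i\le2\mu/g$ by (1) and (2). So the summand is at most $2\chi\mu/g$ in absolute value. The case $\lambda(j)<\lambda(i)$ is symmetric. Hence $\|r\|\le2n^{1.5}\chi\mu/g\le\gamma\mu$. □

The threshold $\infty$ gives the predictor step of [16], and the next estimate is standard.

**Lemma 3.** *The LLS point of $g=\infty$ is acceptable, and its step gives $\mu'\le(1-\sqrt{\gamma/(2n)})\,\mu$.*

**Proof.** The vectors $(X^{-1}S)^{1/2}\hat x$ and $(XS^{-1})^{1/2}\hat s$ are orthogonal, because $Q^{\mathrm T}R=0$. Their sum is $(XS)^{1/2}e$, because $r=0$. So $\|q\|\le x^{\mathrm T}s/2\le n\mu$ by (3). Now (4) gives $n\bar\alpha^2\ge\gamma(1-\bar\alpha)$. Since $\gamma<1/2$, this implies $\bar\alpha\ge\sqrt{\gamma/(2n)}$. □

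Both problems are feasible, so there is an optimal basis. We fix the corresponding optimal pair $(x^*,s^*)$ for the whole run of the algorithm. It has at most $m$ positive entries $x_j^*$ and at most $n-m$ positive entries $s_l^*$. The positive numbers among

$$\theta_{jl}=(1-\beta_1)\,x_j^*s_l^*/n^2$$

are called the *critical values*. There are at most $m(n-m)$ of them.

**Lemma 4.** *Let $K\le g<\infty$. The step for the threshold $g$ gives either $\mu'=0$ or*

$$\mu'\le K\min\{\theta,\ \mu^2/\theta\}\quad\text{for some critical value }\theta\le g^n\mu.$$

**Proof.** Since $(x-x^*)^{\mathrm T}(s-s^*)=0$ and $(x^*)^{\mathrm T}s^*=0$, we have $s^{\mathrm T}x^*+x^{\mathrm T}s^*=x^{\mathrm T}s\le2n\mu$. All terms are nonnegative, so $(s_jx_j^*)(x_ls_l^*)\le n^2\mu^2$ for all $j$ and $l$. Together with the lower bound for $x_ls_j$ in (1), this gives

$$\theta_{jl}/\mu\le\delta_l/\delta_j. \tag{6}$$

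Now apply Lemma 1(a) with $(x',s')=(x^*,s^*)$:

$$q_i=\hat x_i\hat s_i=\frac{n^2}{1-\beta_1}\sum_{j,l}Q_{ij}R_{il}\,\theta_{jl}.$$

Consider a nonzero term of the sum. By Lemma 1(b), we have $\lambda(l)\le\lambda(i)\le\lambda(j)$. Hence $\theta_{jl}\le g^n\mu$ by (2) and (6). By Lemma 1(c) and (6),

$$|Q_{ij}R_{il}|\,\theta_{jl}\le\chi^2\min\{1,\delta_j^2/\delta_l^2\}\,\theta_{jl}\le\chi^2\min\{\theta_{jl},\ \mu^2/\theta_{jl}\}.$$

Each of the $n$ coordinates of $q$ has at most $n^2$ terms. So either $q=0$, or $\|q\|\le\gamma K\min\{\theta,\mu^2/\theta\}$ for the critical value $\theta\le g^n\mu$ that maximizes the right-hand side. The lemma follows from (5). □

### 4.2. Proof of Theorem 1

Suppose that $M\ge1$ iterations have been performed and $\mu^M>0$. For each $k$ with $\log_2K\le k<M$, apply Lemma 4 with $g=2^k$, and charge iteration $k$ to a critical value that the lemma provides.

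Fix a critical value $\theta$ and put $z_k=K\mu^k/\theta$. By Lemma 3, every iteration multiplies $z_k$ by at most $1-\sqrt{\gamma/(2n)}$. If iteration $k$ is charged to $\theta$, then Lemma 4 gives

$$z_k\ge2^{-nM}\qquad\text{and}\qquad z_{k+1}\le\min\{K^2,\ z_k^2\}.$$

We count the iterations charged to $\theta$ in three groups.

1. At most one has $z_k>K^2$.
2. At most $O(\sqrt n\log K)$ have $1/2<z_k\le K^2$, by the geometric decrease.
3. The $i$th of those with $z_k\le1/2$ has $z_k\le2^{-2^{i-1}}$. So there are at most $1+\log_2(nM)$ of them.

Put $P=m(n-m)$. Summing over the critical values, and adding the first $\lceil\log_2K\rceil$ iterations, we obtain

$$M\le aP\,(\sqrt n\log K+\log M)$$

for a constant $a\geq 1$. Since $\log M\le M/(2aP)+\log(2aP)$ and $P\le K$, it follows that $M=O(P\sqrt n\log K)$. As $\log K=O(\log(\bar\chi_A+n))$, this is the asserted iteration bound. The algorithm stops at a point of $N(\beta_2,0)$, which is optimal.

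By Lemma 1 and Section 3.1, an iteration takes one sorting and $O(m^2n)$ operations for each candidate. This proves (ii). The full version has at most $n$ candidates, so it performs $O(n^{2.5}\log(\bar\chi_A+n))$ iterations of $O(m^2n^2)$ operations each. This proves (i). □

## 5. The cost of computing all the candidates

This section is not needed for Theorem 1. It explains the relation to [3, Theorem 5], which asserts the bound $O(m^2n)$ for all the candidates together. The proof given there takes the number of distinct candidates to be at most $m$, but this number can be $n$.

For example, let $A=(1,\dots,1)$, and let the ratios $\delta_{i+1}/\delta_i$ be larger than 1 and strictly increasing. This occurs on the path of centers for suitable $b$ and $c$. Each set $\{1,\dots,k\}$ is then the first layer for some threshold. The corresponding candidate has

$$\hat x_i=b\,\delta_i^{-2}\Big/\sum_{j\le k}\delta_j^{-2}\quad(i\le k),\qquad \hat x_i=0\quad(i>k).$$

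For generic $\delta$, writing down these $n$ vectors takes $\Omega(n^2)$ operations, while $m^2n=n$.

The updating idea of [3] does give the following bound, which is $O(m^2n)$ whenever there are $O(m)$ candidates.

**Proposition 1.** *Once the $\delta_i$ and their consecutive ratios are sorted, the $\nu\le n$ candidates of the full version can be computed and tested in $O(m^2n+\nu mn)$ operations.*

**Proof.** The echelon form in Lemma 1 serves all the partitions. If the inverses $H_k^{-1}$ are known, a candidate is obtained by block substitution in $O(mn)$ operations, and it is tested in $O(n)$. For the finest partition these inverses cost $O(m^2n)$.

As $g$ increases, adjacent layers merge. Label two such layers 1 and 2. Let their diagonal blocks have $m_1$ and $m_2$ rows, and let $n_2=|J_2|\ge m_2$. With $F=A_{12}\Delta_2^{-1}$ and $B=A_{22}\Delta_2^{-1}$, the new diagonal block of $H$ is

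$$\begin{pmatrix}H_1+FF^{\mathrm T}&FB^{\mathrm T}\\ BF^{\mathrm T}&H_2\end{pmatrix},\qquad H_2=BB^{\mathrm T}.$$

The Schur complement of $H_2$ is $H_1+VV^{\mathrm T}$, where $V=F-FB^{\mathrm T}H_2^{-1}B$ has $n_2$ columns. We invert it by $n_2$ Sherman–Morrison updates of $H_1^{-1}$ and then apply the block inversion formula. This takes $O(m\cdot m_1n_2)$ operations. Now $m_1n_2$ is the number of positions of $A$ that join the block diagonal in this merge, and each position joins at most once. So all the merges together cost $O(m^2n)$. □

## 6. Concluding remarks

The proof also shows why $\bar\chi_A$ need not be known. With a fixed threshold $g\ge K$ in place of $2^k$, only the third group in Section 4.2 changes, and it has $O(\log n+\log\log g)$ members. A large overestimate of the threshold therefore costs very little.

Like Theorem 2 of [3], Theorem 1 presupposes a well-centered starting point. Our bound does not involve $b$, $c$ or $\mu^0$, so it applies equally to the extended problem used for initialization in [2] and [3, Section 5]. We have nothing to add to that construction. Finally, the layers used here depend on the scaling of the columns of $A$, so Theorem 1 does not replace the scaling-invariant results of [5,6,8].
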